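\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Proj}{Proj}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{CC}}

\begin{document}

\title{An elementary proof of the solvability theorem for relaxed
one-sided Lipschitz algebraic inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The localized solvability theorem of Beyn and Rieger for relaxed one-sided
Lipschitz algebraic inclusions is proved without a fixed point theorem.
Approximate solutions are obtained from a finite greedy construction, whose
analysis consists of expanding two squares. A convergent subsequence then
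yields a solution in the prescribed ball.
\end{abstract}

\section{Introduction and notation}

Existence theorems for nonlinear equations and inclusions often rest on
Brouwer's fixed point theorem or one of its relatives. For monotone problems,
it is well known that elementary Euclidean geometry can take the place of
topology. This paper shows that the same is true for the algebraic inclusion
\begin{equation} \label{inclusion}
\bar y\in F(x)
\end{equation}
when $F$ is only relaxed one-sided Lipschitz (ROSL, defined below) with a
negative constant.

The ROSL property is due to Donchev \cite{Donchev:96}, who obtained
surjectivity of such mappings from the flow of the associated differential
inclusion \cite{Donchev:02,Donchev:04}; see the account in
\cite[Section 1]{Rieger:Weth:16}. Beyn and Rieger first located a solution of
\eqref{inclusion} in a ball centered at an arbitrary initial guess
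\cite{Beyn:Rieger:10}, and later in a ball of half that radius which has the
guess on its boundary \cite[Theorem 1]{Beyn:Rieger:13}. The second result is
Theorem \ref{main} below. Its original proof intersects $F$ with a moving
half-space, invokes a theorem on the semicontinuity of intersections, shows that
a small Euler step leaves suitable balls invariant, applies Kakutani's theorem
on each of them, and passes to a limit. The extension to Hilbert spaces by Rieger
and Weth \cite{Rieger:Weth:16} is deduced from the finite-dimensional result,
and the study of preimages in \cite{EMR:19} quotes it. No earlier proof
without a topological tool appears to be available.

The proof in Section \ref{sec:proof} needs nothing beyond the compactness of
closed balls and the implication
\begin{equation} \label{obtuse}
\langle a,c\rangle\le 0\quad\Longrightarrow\quad |a+c|^2\le|a|^2+|c|^2.
\end{equation}
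Keeping a long sum small by means of \eqref{obtuse} is the idea behind
Blackwell's approachability theorem \cite{Blackwell:56} and Novikoff's analysis
of the perceptron \cite{Novikoff:62}. The new ingredient is a rule for moving
finitely many points in the graph of $F$ so that \eqref{obtuse} controls both the
mean of their values and the distances between their positions. The final limit
is the usual one for convex-valued upper semicontinuous mappings. The shift to the
origin and the two easy assertions of the theorem are handled as in
\cite{Beyn:Rieger:13}.

Section \ref{sec:onepoint} is not needed for Theorem \ref{main}. It treats the
variant in \cite[Remark 3a]{Beyn:Rieger:13} and explains why topology enters the
original argument.

\bigskip

The Euclidean inner product and norm are written $\langle\cdot,\cdot\rangle$ and
$|\cdot|$, and $B(x,R)$ is the closed ball with center $x$ and radius $R\ge0$.
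The symbol $\CC(\R^d)$ stands for the nonempty convex compact subsets of $\R^d$.
For $A,A'\in\CC(\R^d)$, the point of $A$ nearest to $y$ is $\Proj(y,A)$, its
distance from $y$ is $\dist(y,A)$, and $\dist(A',A):=\max_{y\in A'}\dist(y,A)$.

A mapping $F:\R^d\to\CC(\R^d)$ is upper semicontinuous (usc) if
$\dist(F(x'),F(x))\to0$ whenever $x'\to x$. Such a mapping is locally bounded,
and hence bounded on compact sets. It is $L$-Lipschitz if
$\dist(F(x'),F(x))\le L|x'-x|$ for all $x,x'$, and it is $l$-ROSL if
\[\forall\,x,x'\in\R^d\ \ \forall\,y\in F(x)\ \ \exists\,y'\in F(x'):\quad
\langle y'-y,x'-x\rangle\le l|x'-x|^2.\]

\section{Solvability without a fixed point theorem} \label{sec:proof}

The choice $\tilde y=\Proj(\bar y,F(\tilde x))$, for which
$|\bar y-\tilde y|=\dist(\bar y,F(\tilde x))$, turns the following statement into
\cite[Theorem 1]{Beyn:Rieger:13}. The formulation with an arbitrary
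$\tilde y\in F(\tilde x)$ is also known, see \cite[Theorem 2]{EMR:19}.

\begin{theorem} \label{main}
Suppose that $F:\R^d\to\CC(\R^d)$ is usc and $l$-ROSL with $l<0$. For all
$\tilde x,\bar y\in\R^d$ and $\tilde y\in F(\tilde x)$, the set
$S_F(\bar y):=\{x\in\R^d:\bar y\in F(x)\}$ is closed and contains a point
$\bar x$ with
\begin{equation} \label{localization}
\Big|\bar x-\Big(\tilde x+\frac{1}{2l}(\bar y-\tilde y)\Big)\Big|
\le-\frac{1}{2l}|\bar y-\tilde y|.
\end{equation}
If $F$ is also $L$-Lipschitz, then every $\bar x\in S_F(\bar y)$ satisfies
\begin{equation} \label{exclusion}
|\bar x-\tilde x|\ge\frac1L\dist(\bar y,F(\tilde x)).
\end{equation}
\end{theorem}

It suffices to treat a normalized case.

\begin{lemma} \label{normalized}
If $F:\R^d\to\CC(\R^d)$ is usc and $(-1)$-ROSL, and if $v\in F(0)$, then
$0\in F(\bar x)$ for some $\bar x$ in the ball
\[B:=B(\tfrac12v,\tfrac12|v|)=\{x\in\R^d:|x|^2\le\langle v,x\rangle\}.\]
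\end{lemma}

The idea is to travel in the graph of $F$, starting at $(0,v)$, so that the value
at time $t\in[0,1]$ is $(1-t)v$. The ROSL property steers only one component of
the value in each step. Therefore many points are sent out and moved one at a
time, and only their mean value is kept on schedule.

\begin{proof}
Let $M$ be a bound for $|y|$ over all $y\in F(x)$ and $x\in B$. As $0\in B$, we
have $|v|\le M$.

\medskip\noindent\emph{Construction.}
Fix an integer $n\ge1$ and take $n^2$ triples $(t_j,x_j,y_j)$, all initially
equal to $(0,0,v)$. They will satisfy $y_j\in F(x_j)$ throughout. As long as all
$t_j<1$, perform the following step. Put
\[p:=\sum_{j=1}^{n^2}\big(y_j-(1-t_j)v\big),\qquad
b:=\begin{cases}
\langle v,p\rangle\,p/|p|^2&\text{if }\langle v,p\rangle>0,\\
0&\text{otherwise.}
\end{cases}\]
Then $|b|^2=\langle v,b\rangle$, so $b\in B$ and $|b|\le|v|$. Choose an index $i$
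that minimizes $t_i+\langle x_i,b\rangle$, and replace the $i$-th triple by
$(t_i+\frac1n,\,x_i+\frac1nb,\,y')$, where
\begin{equation} \label{step}
y'\in F(x_i+\tfrac1nb)\quad\text{and}\quad
\langle y'-y_i+\tfrac1nv,\,p\rangle\le0.
\end{equation}
Such a $y'$ exists. If $\langle v,p\rangle\le0$, take $y'=y_i$. Otherwise, the
ROSL property provides $y'\in F(x_i+\frac1nb)$ with
$\langle y'-y_i,b\rangle\le-\frac1n|b|^2=-\frac1n\langle v,b\rangle$, and
\eqref{step} follows because $p$ is a positive multiple of $b$.

No triple is moved more than $n$ times, so the construction stops after at most
$n^3$ steps, with $t_k=1$ for some $k$. At every stage, each $x_j$ is the mean of
$n$ points of $B$, namely the vectors $b$ used in its moves, padded with zeros.
Hence $x_j\in B$ and $|y_j|\le M$.

\medskip\noindent\emph{The positions stay together.}
In each step, the choice of $i$ means that
\[\big\langle(t_i,x_i)-(t_j,x_j),\,(1,b)\big\rangle\le0
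\quad\text{for all }j\]
in $\R^{1+d}$. By \eqref{obtuse}, adding $\frac1n(1,b)$ to $(t_i,x_i)$ increases
its squared distance from any other $(t_j,x_j)$ by at most $(1+|v|^2)/n^2$. Any
two triples are moved at most $2n$ times in total. Thus, at the end,
\begin{equation} \label{positions}
(1-t_j)^2+|x_k-x_j|^2\le r_n^2\quad\text{for all }j,\qquad
r_n:=\sqrt{2(1+|v|^2)/n}.
\end{equation}

\medskip\noindent\emph{The mean value becomes small.}
Initially $p=0$, and each step adds to $p$ the vector $y'-y_i+\frac1nv$, whose
norm is at most $3M$. By \eqref{step} and \eqref{obtuse}, the final sum satisfies
$|p|^2\le9M^2n^3$. Since $0\le1-t_j\le r_n$, the mean $w_n$ of the final values
$y_j$ obeys
\begin{equation} \label{values}
|w_n|=\frac{1}{n^2}\Big|p+\sum_{j=1}^{n^2}(1-t_j)v\Big|
\le\frac{3M}{\sqrt n}+r_n|v|.
\end{equation}

\medskip\noindent\emph{Passage to the limit.}
Let $z_n\in B$ be the final position $x_k$, and pass to a subsequence with
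$z_n\to\bar x\in B$. Let $\varepsilon>0$. For large $n$ in this subsequence,
\eqref{positions} and upper semicontinuity at $\bar x$ show that all final
values $y_j$ lie in the convex set $F(\bar x)+B(0,\varepsilon)$, and so does
their mean $w_n$. As $w_n\to0$ by \eqref{values}, we obtain
$\dist(0,F(\bar x))\le\varepsilon$. Since $\varepsilon$ was arbitrary,
$0\in F(\bar x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The mapping $G(z):=\frac{1}{|l|}(F(\tilde x+z)-\bar y)$ is usc and $(-1)$-ROSL,
and $v:=\frac1l(\bar y-\tilde y)$ belongs to $G(0)$. Lemma \ref{normalized} gives
$\bar z$ with $0\in G(\bar z)$ and $|\bar z-\frac12v|\le\frac12|v|$. Then
$\bar x:=\tilde x+\bar z$ lies in $S_F(\bar y)$ and satisfies
\eqref{localization}.

For all $x'\in S_F(\bar y)$ and $x\in\R^d$, we have
\[\dist(\bar y,F(x))\le\dist(F(x'),F(x)).\]
Letting $x'\to x$ within $S_F(\bar y)$ shows that this set is closed. In the
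Lipschitz case, the choice $x'=\bar x$ and $x=\tilde x$ gives \eqref{exclusion}.
\end{proof}

\begin{remark}
The construction never leaves $B$. For the existence of $\bar x$, it is therefore
enough that $F$ be defined, usc and ROSL on the ball in \eqref{localization}.
Estimates \eqref{positions} and \eqref{values} do not involve the dimension, and
they use only the ROSL property and the bound $M$.
\end{remark}

\section{The ROSL condition relative to one point} \label{sec:onepoint}

The construction above applies the ROSL property at many points of the graph.
The proof in \cite{Beyn:Rieger:13} applies it only at $(\tilde x,\tilde y)$, that
is, in the form
\begin{equation} \label{onepoint}
\forall\,x\ \ \exists\,y\in F(x):\quad
\langle y-\tilde y,x-\tilde x\rangle\le l|x-\tilde x|^2,
\end{equation}
as pointed out in \cite[Remark 3a]{Beyn:Rieger:13}. Section \ref{sec:proof} does
not cover this weaker hypothesis. Indeed, the next example shows that any
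solvability proof based on \eqref{onepoint} alone is also a proof of Brouwer's
theorem.

\begin{example}
Let $f:B(0,1)\to B(0,1)$ be continuous, and set
\[g(x):=\max\{0,\min\{1,2-|x|\}\}\,f(\Proj(x,B(0,1))),\qquad F(x):=\{g(x)-x\}.\]
Take $|\tilde x|=4$ and $\tilde y:=-\tilde x\in F(\tilde x)$. Since $|g|\le1$ and
$g$ vanishes outside $B(0,2)$, we have $|g(x)|\le\frac12|x-\tilde x|$ for all $x$.
Hence \eqref{onepoint} holds with $l=-\frac12$. A solution of $0\in F(x)$
satisfies $x=g(x)\in B(0,1)$ and is thus a fixed point of $f$.
\end{example}

For completeness, a short proof of the variant is included, in the normalization
of Lemma \ref{normalized}. It uses Kakutani's theorem \cite{Kakutani:41}: if
$K\subset\R^d$ is nonempty, compact and convex, and $T$ has a closed graph and
nonempty convex values $T(z)\subset K$ for $z\in K$, then $z\in T(z)$ for some
$z\in K$. The auxiliary mapping $\Psi$ is that of \cite{Beyn:Rieger:13}, but the
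projection device familiar from variational inequalities removes the step size,
the limit and the extension of $F$. Related results on zeros under a boundary
sign condition on general compact convex sets can be found in
\cite[Section 8.4]{Degree:27}.

\begin{proposition}
Let $v\in\R^d$ and $B:=B(\frac12v,\frac12|v|)$, and let $F:B\to\CC(\R^d)$ be usc
with $v\in F(0)$. If
\[\Psi(x):=\{y\in F(x):\langle y-v,x\rangle\le-|x|^2\}\]
is nonempty for every $x\in B$, then $0\in F(x)$ for some $x\in B$.
\end{proposition}

\begin{proof}
We may assume that $v\neq0$. The mapping $\Psi$ has convex values and a closed
graph, and it is bounded by some $M$. With $P:=\Proj(\cdot,B)$, Kakutani's theorem
applies to $T(z):=P(z)+\Psi(P(z))$ on $K:=B+B(0,M)$. It gives $z=x+y$ with
$x=P(z)$ and $y\in\Psi(x)$. If $y=0$, we are done. Otherwise $z\notin B$, so
$|x|^2=\langle v,x\rangle$ and $y=\lambda(x-\frac12v)$ with $\lambda>0$. Now
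$y\in\Psi(x)$ implies
\[0\ge\langle y,x\rangle=\tfrac12\lambda|x|^2,\]
so that $x=0$. The convex set $F(0)$ then contains $v$ and $-\frac12\lambda v$,
and hence $0$.
\end{proof}

\end{document}
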